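\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\vp}{\vec p}
\newcommand{\vh}{\vec h}
\newcommand{\X}{\mathcal X}
\newcommand{\Pri}{\mathcal P}
\newcommand{\Net}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\KL}{\mathrm{KL}}

\title{Bayesian Adaptive Data Analysis at Nearly the Static Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If $q$ statistical queries are fixed in advance, about $n_s=\eps^{-2}\log(q/\delta)$ samples answer all of them to accuracy $\eps$ with probability $1-\delta$. If they are chosen adaptively by an analyst who knows the population, the cost grows like $\min(\sqrt q,\sqrt d)$, where $d$ is the number of bits in a data point. Elder proposed a Bayesian version of the problem, in which the analyst knows only a public prior, and asked whether the static rate can be attained there.

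We show that for every prior it can, up to a factor polylogarithmic in $d$, $n_s$ and $1/\delta$: a sample of size $O(n_s\log^5(dn_s/\delta))$ suffices. The curator publishes one distribution and never looks at the data again. The underlying fact is that every prior admits a randomized summary of the sample given which the posterior is, up to a small error in total variation, subgaussian in all directions. Its proof rests on a new information inequality for variables that depend on the data. As a consequence, any given statistical query algorithm can be run on this many samples from any distribution, with no prior at all.
\end{abstract}

\section{Introduction}

A data set is rarely used only once. Its users look at one result, decide what to measure next, and return to the same data. The classical guarantees do not cover this practice, and the theory of adaptive data analysis, begun by Dwork et al.\ \cite{dfhprr} and Hardt and Ullman \cite{hu}, asks how much more data it requires.

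In the standard model the answer is discouraging. A sample of size $n$ supports exponentially many queries chosen in advance, but only about $n^2$ adaptive ones, once a data point has about $n^2$ bits \cite{su}. However, the analyst in that lower bound already knows the population she is asking about. Elder \cite{elder} objected to this feature and removed it by giving both parties the same prior. The central question of his paper is whether adaptive queries can then be answered as cheaply as static ones. His results gave reason for doubt, since they defeat a large family of natural algorithms with polynomially many queries.

We prove that the static rate can nearly be attained for every prior. In particular, at constant accuracy and in any dimension polynomial in $n$, a sample of size $n$ supports $\exp(\Omega(n/\log^5n))$ adaptive queries.

\subsection{The Bayesian Adaptive Problem}

Throughout, the universe $\X$ is a finite set with at least two points, $d=\log_2|\X|$ is its \emph{dimension}, and $0<\eps,\delta\le\frac12$. A \emph{query} is a function $f:\X\to[0,1]$, and its value on a distribution $\vp$ is $f(\vp)=\E_{x\sim\vp}f(x)$. As in \cite{elder}, the curator is ``he,'' the analyst is ``she,'' and neither has any computational limit.

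\begin{center}\fbox{\begin{minipage}{4.7in}
\textbf{The Bayesian Game} \cite{elder}

\smallskip
A prior $\Pri$ over distributions on $\X$ is public.

A population $\vp\sim\Pri$ is drawn and shown to neither player.

The curator is given $n$ independent samples from $\vp$.

In each of $q$ rounds, the analyst picks a query $f$ and the curator returns a number $a$.

The curator wins if, with probability at least $1-\delta$ over the population, the sample and all coins, every round has $|a-f(\vp)|<\eps$.
\end{minipage}}\end{center}

The pair $(\X,\Pri)$ is called a \emph{model}. In the original \emph{frequentist} game there is no prior, and the analyst may choose $\vp$ herself.

\subsection{Static Data Analysis}

When the queries do not depend on the answers, Hoeffding's inequality and a union bound show that empirical means succeed with $O(n_s)$ samples, where
\begin{equation}\label{static}
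n_s=\frac1{\eps^2}\log\frac q\delta .
\end{equation}
For small $\eps$ and $\delta$ this is optimal, even on a universe of about $\log_2q$ points. There the analyst can ask for the probability of every event, so the curator has to learn $\vp$ in total variation distance (see \cite{canonne} for that problem). Thus \eqref{static} is the best one can hope for against adaptive queries.

\subsection{Previous Adaptive Bounds}

To our knowledge, the published upper bounds that hold for all priors are inherited from the frequentist game. Using differential privacy, Bassily et al.\ \cite{bnsssu} obtained $\tilde O(\sqrt q/\eps^2)$ samples, and also $\tilde O(\sqrt d\log q/\eps^3)$ samples by means of private multiplicative weights \cite{hr}. Gribelyuk et al.\ \cite{glmwyz} recently improved these to
\[
\left(\frac1{\eps^2}+\min\left\{\frac{\sqrt q}\eps,\frac{\sqrt d}{\eps^2}\right\}\right)\cdot\mathrm{polylog}\frac q{\eps\delta}.
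\]
In the frequentist game the growth like $\min(\sqrt q,\sqrt d)$ is unavoidable \cite{su,lt}. A better bound therefore has to exploit the analyst's ignorance.

Three results concern the Bayesian game itself. Elder \cite{elder} built a model on which $O(n^4\log n)$ queries defeat every curator whose answers are computed from the prior and the posterior mean of the current query. This covers adding noise and rounding. In a second paper \cite{elder2}, he observed that the posterior mean attains \eqref{static} whenever the posterior is $O(1/n)$-subgaussian along every query, and he proved that Dirichlet priors have this property. That paper is the closest precursor of ours. Finally, Nissim, Stemmer and Tsfadia \cite{nst} showed, under public-key assumptions, that about $n^2$ queries defeat every polynomial-time curator. They raised the possibility that an unbounded curator can do much better.

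\subsection{Summary of Results}

Our main result replaces the factor $\sqrt d$ by a power of $\log d$.

\begin{thm}[Informal, see Theorem \ref{main}]
For every model there is a curator who wins the Bayesian game against every analyst with
\[
n=O\left(n_s\log^5\frac{dn_s}\delta\right)
\]
samples. He answers all queries from a single distribution, which he can publish in full.
\end{thm}

The overhead relative to static data analysis is the fifth power of $\log\log|\X|+\log\log q+\log\frac1{\eps\delta}$. For constant $\eps$ and $\delta$, the curator can answer $\exp(n^{\Omega(1)})$ queries even if each data point has $\exp(n^{1/6})$ bits. Corollary \ref{side} extends the theorem to analysts with bounded side information. Corollary \ref{nopri} removes the prior when the analyst's strategy is known.

The theorem follows from a structural statement, Theorem \ref{summary}, which extends the subgaussian posteriors of \cite{elder2} to all priors. One conditions on a suitable summary of the sample instead of the whole sample.

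In Section \ref{messages} we relax the problem by letting the summary depend on $\vp$ as well as on the sample. Relative to a prefix of the data, such a summary has a \emph{cost}, the information needed to produce it, and a \emph{gain}, the information it gives about fresh data.

In Section \ref{reuse} we prove that for \emph{any} summary, however it depends on the data, there is a slightly longer prefix at which the gain is a small fraction of the earlier cost. The dimension enters here, and only through its logarithm.

In Section \ref{efficient} we construct a summary that makes the posterior subgaussian, and whose gain is always a sizable fraction of its later cost.

In Section \ref{curator} we combine the two. They force the cost to decay geometrically as the prefix grows. Given the whole sample it is negligible, so the curator can produce the summary without knowing $\vp$. Section \ref{disc} discusses the scope of the result.

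\section{Conditioning on a Summary}\label{messages}

Until Theorem \ref{main}, the prior has finite support, so every random variable takes finitely many values. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are measured in nats. We write $Q'\ll Q$ if the support of $Q'$ is contained in that of $Q$.

\subsection{Tame Posteriors}

A random variable $Z$ is \emph{$\sigma^2$-subgaussian} if $\log\E e^{\lambda(Z-\E Z)}\le\lambda^2\sigma^2/2$ for all real $\lambda$. It then satisfies $\Pr[|Z-\E Z|\ge u]\le2e^{-u^2/2\sigma^2}$. We will use the following dual description, due to Bobkov and G\"otze \cite{bg}.

\begin{lem}\label{transport}
A function $Z$ is $\frac12$-subgaussian under $Q$ if and only if
\[|\E_{Q'}Z-\E_QZ|\le\sqrt{\KL(Q'\|Q)}\qquad\text{for all }Q'\ll Q.\]
\end{lem}
\begin{proof}
Put $\Delta=\E_{Q'}Z-\E_QZ$. The Gibbs variational formula says that $\log\E_Qe^{\lambda(Z-\E_QZ)}$ is the maximum of $\lambda\Delta-\KL(Q'\|Q)$ over $Q'\ll Q$. So $Z$ is $\frac12$-subgaussian exactly when $\lambda\Delta-\lambda^2/4\le\KL(Q'\|Q)$ for all $\lambda$ and $Q'$. The maximum of the left side over $\lambda$ is $\Delta^2$.
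\end{proof}

Fix a positive integer $b$, and call $b$ independent samples from $\vp$ a \emph{block}. Eventually $b$ will be of order $n_s$. We want posteriors that are as concentrated as the statistics of one fresh block.

\begin{defn}
For $\phi:\X^b\to\mathbb R$, let $\phi(\vp)$ be the mean of $\phi$ under $\vp^{\otimes b}$. Call $\phi$ \emph{$\sigma^2$-concentrated} if it is $\sigma^2$-subgaussian under $\vp^{\otimes b}$ for every $\vp$ in the support of $\Pri$. A distribution on the support of $\Pri$ is \emph{tame} if, for every $\sigma>0$ and every $\sigma^2$-concentrated $\phi$, it makes $\phi(\vp)$ a $\sigma^2$-subgaussian random variable.
\end{defn}

By Hoeffding's lemma, the average of a query over a block is $\frac1{4b}$-concentrated. Under a tame distribution, every query therefore satisfies
\begin{equation}\label{tail}
\Pr\big[\,|f(\vp)-\E f(\vp)|\ge u\,\big]\le2e^{-2bu^2}.
\end{equation}

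The ordinary posterior can be far from tame. Elder's coding examples show this at particular sample sizes. The following variant, based on Shamir's secret sharing \cite{shamir}, shows that discarding some of the samples does not help.

\begin{ex}[A threshold at every sample size]\label{poly}
Let $\F$ be a field of characteristic two with about $n^3$ elements. Choose independent uniformly random polynomials $\psi_0,\dots,\psi_n$ with $\deg\psi_k\le k$. A sample is $(y,\psi_0(y),\dots,\psi_n(y))$ for uniform $y\in\F$. After $t\le n$ samples with distinct first coordinates $y_i$, the polynomial $\psi_t$ is known up to a term $c\prod_{i\le t}(y-y_i)$, where $c$ is uniform in $\F$. A sample at any new $y$ determines $c$. The query that computes the first bit of $c$ in this way has value near $0$ or near $1$, each with posterior probability $\frac12$.
\end{ex}

To write down this query, the analyst needs the samples. A sensible curator would learn the polynomials of low degree, publish those, and forget the samples he learned them from. We need a way of doing this for a prior with no visible structure.

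\subsection{Cost and Gain}

Split the curator's data into $N$ blocks $X_1,\dots,X_N$. Write
\[
S_t=(X_1,\dots,X_t),\qquad\Theta=(\vp,S_N).
\]
Let $X$ be one more block, which is used only in the analysis. Put $D=bd$, so that $H(X)\le D$.

\begin{defn}
A \emph{message} is a finite-valued randomized function $W$ of $\Theta$. Given $\Theta$, it is independent of $X$. For $0\le t\le N$, its \emph{cost} and \emph{gain} at time $t$ are
\[
L_t(W)=I(W;\Theta\mid S_t),\qquad G_t(W)=I(W;X\mid S_t).
\]
\end{defn}

These are conditional versions of the two quantities in the information bottleneck \cite{tpb}. A message may depend on $\vp$, so the curator cannot generally produce it. The final cost $L_N(W)=I(W;\vp\mid S_N)$ measures how far he is from being able to.

Since $L_t(W)=H(W\mid S_t)-H(W\mid\Theta)$, we have
\begin{equation}\label{drop}
L_t(W)-L_{t+1}(W)=I(W;X_{t+1}\mid S_t)\ge0.
\end{equation}
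The same formula shows that if $W$ and $W'$ are independent given $\Theta$, then
\begin{equation}\label{subadd}
L_t((W,W'))\le L_t(W)+L_t(W').
\end{equation}

\section{Reused Data Against Fresh Data}\label{reuse}

Suppose first that $W$ is generated from $\vp$ alone. Then $X_{t+1}$ is just as fresh as $X$, so \eqref{drop} gives $G_t=L_t-L_{t+1}$, and some $t$ has $G_t\le L_0/N$. This chain rule argument is the one behind the pinning lemma of Montanari \cite{montanari} and Raghavendra and Tan \cite{rt}. It fails when $W$ can look at the data.

\begin{ex}[The secret that every sample missed]\label{missed}
Take $b=1$. Let $\vp$ be specified by $2^{N+1}$ independent uniform secrets of $N$ bits each. A sample shows each secret independently with probability $\frac12$, and a blank otherwise. With probability at least $1-e^{-2}$, some secret is blank in all $N$ samples. Let $W$ be the index and value of the first such secret, or a null symbol if there is none. Then $L_0(W)=O(N)$. But $G_t(W)=\Omega(N)$ for every $t$, because $X$ shows that secret half of the time.
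\end{ex}

This example has dimension exponential in $N$. The next theorem shows that every such example needs dimension exponential in a power of $N$.

\begin{thm}[Reuse inequality]\label{reusethm}
For every message $W$ and all integers $s\ge0$ and $m,r\ge1$ with $s+m^2\le N$,
\[
\min_{s\le t<s+m^2}G_t(W)\le\frac{3r+2}m\,L_s(W)+2^{-r}D.
\]
\end{thm}

The proof introduces conditionally independent copies of $W$, the device Zhang and Yeung \cite{zy} used to find new information inequalities. Among $2^r$ copies, an average one adds at most $2^{-r}D$ to what the earlier ones say about $X$. We then halve the number of copies $r$ times, and show that each halving adds only $O(L_s(W)/m)$ to this bound on average.

\begin{proof}
Write $L=L_s(W)$ and $c_k=s+km$. Divide the range of $t$ into the windows
\[
T_k=\{c_{k-1},\dots,c_k-1\},\qquad k=1,\dots,m.
\]
Set $t_0=s$. We will choose a deterministic checkpoint $t_k\in T_k$ in each window, in order. Once $t_k$ is chosen, draw $W_{k,1},\dots,W_{k,2^r}$ from the conditional law of $W$ given $(\vp,S_{t_k})$. All the copies, the original $W$, and $X$ are taken to be mutually independent given $\Theta$.

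Below, $M$ ranges over $\{1,2,4,\dots,2^r\}$. Collect the first $M$ copies from each of the first $k$ checkpoints into the message
\[
U_k^M=(W_{k',i}:1\le k'\le k,\ 1\le i\le M),
\]
with $U_0^M$ empty. For $t\in T_k$, define
\[
u_k^M(t)=\frac1M\,I(U_{k-1}^M;X\mid S_t).
\]
These numbers involve only the earlier checkpoints. We choose $t_k\in T_k$ to minimize $\sum_Mu_k^M(t)$, and abbreviate $u_k^M=u_k^M(t_k)$.

\medskip\noindent\emph{Step 1: Old copies say little about $X$.} We claim that
\begin{equation}\label{ubound}
\sum_{k=1}^m\sum_Mu_k^M\le(r+1)L.
\end{equation}
Fix $M$ and omit it from $U_k^M$. The message $U_{k-1}$ is generated from $(\vp,S_{t_{k-1}})$. So for $t\in T_k$, the triples $(U_{k-1},S_t,X)$ and $(U_{k-1},S_t,X_{t+1})$ have the same law. By \eqref{drop},
\[
M\sum_{t\in T_k}u_k^M(t)=L_{c_{k-1}}(U_{k-1})-L_{c_k}(U_{k-1}).
\]
Each new copy satisfies
\[
L_{c_k}(W_{k,i})\le L_s(W_{k,i})=I(W;\vp,S_{t_k}\mid S_s)\le L,
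\]
so \eqref{subadd} gives $L_{c_k}(U_k)\le L_{c_k}(U_{k-1})+ML$. Hence
\[
M\sum_{t\in T_k}u_k^M(t)\le L_{c_{k-1}}(U_{k-1})-L_{c_k}(U_k)+ML.
\]
Summing over $k$, and using that $U_0$ has cost zero, we get $\sum_k\sum_{t\in T_k}u_k^M(t)\le mL$. There are $r+1$ values of $M$, and $t_k$ is the best of the $m$ times in $T_k$. This proves \eqref{ubound}.

\medskip\noindent\emph{Step 2: Copies at one checkpoint say nearly equal amounts.} For $1\le i\le M$, let
\[
\mathcal C_{k,i}^M=(S_{t_k},U_{k-1}^M,W_{k,1},\dots,W_{k,i-1}),\qquad
\gamma_{k,i}^M=I(W_{k,i};X\mid\mathcal C_{k,i}^M).
\]
Let $\bar\gamma_k^M$ be the average of $\gamma_{k,1}^M,\dots,\gamma_{k,M}^M$, and let $e_k^M$ be the largest of these numbers minus the smallest. We claim that for each $M$,
\begin{equation}\label{ebound}
\sum_{k=1}^me_k^M\le2L.
\end{equation}
Consider $W$, $X$, and the copies from the first $k$ checkpoints. Only $W$ among them has a law given $\Theta$ that involves the blocks after $t_k$. They are therefore mutually independent given $(\vp,S_{t_k})$. Under this conditioning $W$ and $W_{k,i}$ have the same law, so we may replace one by the other:
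\[
\gamma_{k,i}^M=I(W;X\mid\mathcal C_{k,i}^M)=H(W\mid\mathcal C_{k,i}^M)-H(W\mid X,\mathcal C_{k,i}^M).
\]
Put $A_k=H(W\mid S_{t_k},U_k^M)$ and $B_k=H(W\mid X,S_{t_k},U_k^M)$. The tuple $\mathcal C_{k,i}^M$ contains $(S_{t_{k-1}},U_{k-1}^M)$ and is contained in $(S_{t_k},U_k^M)$. So the two entropies above lie in $[A_k,A_{k-1}]$ and $[B_k,B_{k-1}]$ respectively, and
\[
e_k^M\le(A_{k-1}-A_k)+(B_{k-1}-B_k).
\]
Now $A_0$ and $B_0$ are at most $H(W\mid S_s)$. Also $A_m$ and $B_m$ are at least $H(W\mid\Theta)$, since $W$ is independent of $X$ and the copies given $\Theta$. These two bounds differ by $L$, and \eqref{ebound} follows by summing over $k$.

\medskip\noindent\emph{Step 3: Halving the number of copies.} Let $M<2^r$ and $V=(W_{k,1},\dots,W_{k,M})$. Since $U_{k-1}^M$ is part of $U_{k-1}^{2M}$, the chain rule gives
\begin{align*}
M\bar\gamma_k^M=I(V;X\mid S_{t_k},U_{k-1}^M)
&\le I(U_{k-1}^{2M},V;X\mid S_{t_k})\\
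&=2Mu_k^{2M}+\sum_{i=1}^M\gamma_{k,i}^{2M}.
\end{align*}
The last sum runs over the first half of $\gamma_{k,1}^{2M},\dots,\gamma_{k,2M}^{2M}$. The average of that half exceeds the overall average by at most $e_k^{2M}/2$. Thus
\begin{equation}\label{halve}
\bar\gamma_k^M\le\bar\gamma_k^{2M}+\tfrac12e_k^{2M}+2u_k^{2M}.
\end{equation}
At the two ends of the range of $M$, the chain rule gives
\[
G_{t_k}(W)=I(W_{k,1};X\mid S_{t_k})\le u_k^1+\bar\gamma_k^1,
\qquad
\bar\gamma_k^{2^r}\le2^{-r}H(X)\le2^{-r}D.
\]
Join these by applying \eqref{halve} $r$ times, and sum over $k$. By \eqref{ubound} and \eqref{ebound},
\[
\sum_{k=1}^mG_{t_k}(W)\le m2^{-r}D+rL+2(r+1)L.
\]
The smallest of the $m$ terms satisfies the stated bound.
\end{proof}

\section{Efficient Messages}\label{efficient}

It is easy to find a message with tame posteriors, for instance $W=\vp$. To make use of Theorem \ref{reusethm}, we need one whose cost is controlled by its gain. Fix times $0=s_0<s_1<\dots<s_R=N$.

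\begin{defn}
A message $W$ is \emph{efficient} if
\begin{equation}\label{eff}
L_{s_j}(W)\le(2R+3)\,G_t(W)\qquad\text{for all }0\le j\le R\text{ and }0\le t\le s_j.
\end{equation}
\end{defn}

\begin{prop}\label{exists}
There is an efficient message $W$ such that, for every $w$ of positive probability, the law of $\vp$ given $W=w$ is tame.
\end{prop}

We will take the most informative efficient message, and show that a posterior that is not tame could be split further. Austin \cite{austin} used splitting along a failure of concentration to decompose measures on product spaces into concentrated pieces. The difficulty here is to make one split respect all the constraints \eqref{eff} at once.

\subsection{Tilting a Posterior}

We regard any law $Q$ for $\Theta$ as a law for $(\Theta,X)$, by drawing $X$ from $\vp^{\otimes b}$ given $\Theta$. Subscripts denote marginals. For $Q'\ll Q$, define the conditional divergences
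\begin{align*}
\ell_t(Q'\|Q)&=\KL(Q'_\Theta\|Q_\Theta)-\KL(Q'_{S_t}\|Q_{S_t}),\\
g_t(Q'\|Q)&=\KL(Q'_{S_t,X}\|Q_{S_t,X})-\KL(Q'_{S_t}\|Q_{S_t}).
\end{align*}
Both are nonnegative and continuous in $Q'$, and $\ell_t$ is nonincreasing in $t$. Suppose $\Theta$ has law $Q$, and a message takes the value $w$ with probability $\pi_w$ and posterior $Q_w$. Then its cost and gain are
\begin{equation}\label{average}
\sum_w\pi_w\,\ell_t(Q_w\|Q)\qquad\text{and}\qquad\sum_w\pi_w\,g_t(Q_w\|Q).
\end{equation}

\begin{lem}\label{tilt}
Let $Q$ be a law for $\Theta$ whose marginal on $\vp$ is not tame. Then there is a law $Q'\ll Q$, different from $Q$, such that
\[
\ell_{s_j}(Q'\|Q)\le(2R+2)\,g_t(Q'\|Q)\qquad\text{for all }0\le j\le R\text{ and }0\le t\le s_j.
\]
\end{lem}

We choose $Q'$ to shift the mean of a badly concentrated statistic as cheaply as possible. If its cost after time $t$ were much larger than its gain, we could produce nearly the same shift more cheaply by tilting only the fresh block.

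\begin{proof}
All divergences are taken relative to $Q$, which we omit from $\ell_t$ and $g_t$. After rescaling, there is a $\frac12$-concentrated $\phi$ for which $Z=\phi(\vp)$ is not $\frac12$-subgaussian under $Q$. For $Q'\ll Q$, set
\[
k_j(Q')=\ell_{s_j}(Q')-\ell_{s_{j+1}}(Q')\quad(0\le j<R),\qquad k_R(Q')=\ell_{s_R}(Q').
\]
These are nonnegative and sum to $\KL(Q'\|Q)$. Define
\[
J(Q')=\E_{Q'}Z-\E_QZ-\frac1{\sqrt{R+1}}\sum_{j=0}^R\sqrt{k_j(Q')}.
\]
By Cauchy--Schwarz, the last term is at most $\sqrt{\KL(Q'\|Q)}$ in absolute value. So by Lemma \ref{transport}, after replacing $\phi$ by $-\phi$ if necessary, $J$ is positive somewhere. It is continuous on a compact simplex. Let $Q'$ be a maximizer. Since $J(Q)=0$, we have $Q'\ne Q$.

Fix $t$. We build a competitor to $Q'$. Draw $(S_t,X)$ from $Q'$, and then draw the rest of $\Theta$ from $Q$ conditioned on $(S_t,X)$. Call the resulting joint law $\widetilde Q$, and let $Q''\ll Q$ be its marginal on $\Theta$. Under $\widetilde Q$, unlike our other laws, $X$ need not have law $\vp^{\otimes b}$ given $\Theta$. Put
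\[
\alpha=\ell_t(Q''),\qquad\beta=\E_{\Theta\sim Q''}\,\KL\big(\widetilde Q_{X\mid\Theta}\,\big\|\,\vp^{\otimes b}\big).
\]
Expand the divergence of $\widetilde Q$ from $Q$ by the chain rule in two ways, starting with $(S_t,X)$ or with $\Theta$. This gives
\[
\KL(Q'_{S_t,X}\|Q_{S_t,X})=\KL(Q''_\Theta\|Q_\Theta)+\beta.
\]
Since $Q''_{S_t}=Q'_{S_t}$, subtracting the divergence of this common marginal yields
\begin{equation}\label{ab}
g_t(Q')=\alpha+\beta.
\end{equation}

We first compare the means. The block $X$ has the same law under $Q'$ and $\widetilde Q$. Apply Lemma \ref{transport} to $\phi$ under $\vp^{\otimes b}$ for each value of $\Theta$, and then use Jensen's inequality:
\begin{equation}\label{means}
\E_{Q'}Z=\E_{Q'}\phi(X)=\E_{\widetilde Q}\phi(X)\le\E_{Q''}Z+\sqrt\beta.
\end{equation}

Next we compare the penalties. Let $i$ be the largest index with $s_i\le t$. Because $Q'$ and $Q''$ agree on $S_t$, we have $k_j(Q'')=k_j(Q')$ for $j<i$. For the same reason, the number
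\[
\kappa=\ell_{s_i}(Q')-\ell_t(Q')
\]
is unchanged when $Q'$ is replaced by $Q''$. It is at most $k_i(Q')$ and at most $k_i(Q'')$. The numbers $k_i(Q'')-\kappa,\ k_{i+1}(Q''),\dots,k_R(Q'')$ are nonnegative and sum to $\alpha$, so
\begin{equation}\label{penalties}
\sum_{j=i}^R\sqrt{k_j(Q'')}\le\sqrt\kappa+\sqrt{(R+1)\alpha}.
\end{equation}

Substituting \eqref{means} and \eqref{penalties} into $J(Q')\ge J(Q'')$, and using \eqref{ab}, we find
\[
\sum_{j=i}^R\sqrt{k_j(Q')}-\sqrt\kappa\le\sqrt{R+1}\,\big(\sqrt\alpha+\sqrt\beta\big)\le\sqrt{(2R+2)\,g_t(Q')}.
\]
Finally, let $j$ be any index with $s_j\ge t$. Either $j>i$, or $j=i$ and $\kappa=0$. In both cases, since $\kappa\le k_i(Q')$, the left side is at least
\[
\sum_{j'=j}^R\sqrt{k_{j'}(Q')}\ge\sqrt{\ell_{s_j}(Q')}.\qedhere
\]
\end{proof}

\subsection{Splitting a Posterior}

\begin{proof}[Proof of Proposition \ref{exists}]
Let $P$ be the law of $\Theta$. Specifying a message is the same as writing $P$ as a finite mixture $\sum_w\pi_wQ_w$ of posteriors. The set of vectors
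\[
\big(Q,\ (\ell_t(Q\|P))_t,\ (g_t(Q\|P))_t\big),\qquad Q\ll P,
\]
is a compact subset of a Euclidean space, so its convex hull is compact too. By \eqref{average}, the slice of this hull with first component $P$ consists exactly of the cost and gain vectors of messages. The constraints \eqref{eff} are closed, and a constant message satisfies them. Hence some efficient message $W$ maximizes $L_0$ among efficient messages.

Suppose that a value $w$ with $\pi_w>0$ has a posterior $Q=Q_w$ whose marginal on $\vp$ is not tame. Take $Q'$ from Lemma \ref{tilt}. For small $c>0$, append one bit to $W$. The bit is $0$ if $W\ne w$. If $W=w$, it is $1$ with probability $cQ'(\Theta)/Q(\Theta)$. This splits $Q$ as
\[
Q=cQ'+(1-c)Q^c,\qquad Q^c=\frac{Q-cQ'}{1-c}.
\]
By the chain rule and \eqref{average}, the gain $G_t$ increases by at least $\pi_wc\,g_t(Q'\|Q)$, and the cost $L_t$ increases by
\[
\pi_w\big(c\,\ell_t(Q'\|Q)+(1-c)\,\ell_t(Q^c\|Q)\big)=\pi_wc\,\ell_t(Q'\|Q)+O(c^2).
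\]
Here we used $\ell_t(Q^c\|Q)\le\KL(Q^c\|Q)\le\chi^2(Q^c\|Q)=O(c^2)$.

Consider a constraint of \eqref{eff}, indexed by $j$ and $t\le s_j$. If $\ell_{s_j}(Q'\|Q)>0$, Lemma \ref{tilt} gives the strict inequality $\ell_{s_j}(Q'\|Q)<(2R+3)g_t(Q'\|Q)$. The constraint then survives for all small enough $c$. If $\ell_{s_j}(Q'\|Q)=0$, then $Q'(\Theta)/Q(\Theta)$ is a function of $S_{s_j}$. The new bit then adds nothing to $L_{s_j}$, and the constraint survives again.

There are finitely many constraints, so the new message is efficient for small $c$. Its cost $L_0$ is strictly larger, because $Q'\ne Q$. This contradicts the choice of $W$.
\end{proof}

\section{Building the Curator}\label{curator}

\subsection{Computing the Message from the Sample}

We now show that an efficient message hardly depends on $\vp$ once the sample is given.

\begin{thm}\label{summary}
For all $b$, $d$ and $\delta$ there is an $n=O(b\log^5(bd/\delta))$ with the following property. For every finitely supported prior on a universe of dimension $d$, there are a randomized function $\widetilde W$ of $n$ samples and a random variable $W$ such that:
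\begin{enumerate}
\item the laws of $(\vp,\widetilde W)$ and $(\vp,W)$ are within total variation distance $\delta$;
\item for every $w$ of positive probability, the law of $\vp$ given $W=w$ is tame for block size $b$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $R$ be the least positive integer with $3(2R+3)2^{-R}D\le2\delta^2$, where $D=bd$. Then $R=O(\log(bd/\delta))$. Set
\[
C=2R+3,\qquad m=2C(3R+2),\qquad s_j=jm^2,\qquad N=Rm^2,
\]
so that $n=bN=O(bR^5)$. Let $W$ be the message of Proposition \ref{exists}, which has the second property.

Efficiency with $j=t=0$ gives $L_0(W)\le CG_0(W)\le CD$. For $j<R$, efficiency followed by Theorem \ref{reusethm}, with $s=s_j$ and $r=R$, gives
\[
L_{s_{j+1}}(W)\le C\min_{s_j\le t<s_{j+1}}G_t(W)\le\tfrac12L_{s_j}(W)+C2^{-R}D.
\]
Iterating $R$ times,
\[
L_N(W)\le2^{-R}CD+2C2^{-R}D\le2\delta^2.
\]
Now draw $\widetilde W$ from the conditional law of $W$ given $S_N$. This uses only the sample and the prior. The divergence of the law of $(\Theta,W)$ from that of $(\Theta,\widetilde W)$ is exactly $I(W;\Theta\mid S_N)=L_N(W)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{L_N(W)/2}\le\delta$.
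\end{proof}

\subsection{Answering the Queries}

Apart from a rounding step that handles arbitrary priors, the curator is the following.

\begin{center}\fbox{\begin{minipage}{4.7in}
\textbf{The Summary Curator}

\smallskip
From the prior, find an efficient message $W$ with the largest $I(W;\Theta)$.

Given the sample, draw a value $w$ from the conditional law of $W$.

Publish the distribution $\vh=\E[\vp\mid W=w]$.

Answer each query $f$ with $f(\vh)$.
\end{minipage}}\end{center}

\begin{thm}\label{main}
For every model of dimension $d$ and all $q$, $\eps$ and $\delta$, there is a curator who takes
\[
n=O\left(n_s\log^5\frac{dn_s}\delta\right),\qquad n_s=\frac1{\eps^2}\log\frac q\delta,
\]
samples and publishes a distribution $\vh$ on $\X$ with the following guarantee. Let any analyst see $\vh$ and then choose $q$ queries. With probability at least $1-\delta$, all of them satisfy $|f(\vh)-f(\vp)|<\eps$. In particular, answering with $f(\vh)$ wins the Bayesian game. The implied constant is absolute.
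\end{thm}
\begin{proof}
Let $b=\lceil2\eps^{-2}\log(8q/\delta)\rceil=O(n_s)$, and let $n$ be given by Theorem \ref{summary} with $\delta/4$ in place of $\delta$. Put $\eta=\min\{\eps/4,\delta/(4n)\}$. Fix a finite set $\Net$ of distributions on $\X$, and a measurable map that rounds every distribution to a member of $\Net$ within total variation distance $\eta$. Rounding changes the value of any query by at most $\eps/4$.

Suppose first that the prior is supported on $\Net$. The curator draws $w=\widetilde W$ and publishes the rounding $\vh$ of $\E[\vp\mid W=w]$. To analyze him, fix the analyst's coins, and consider the experiment that uses $W$ in place of $\widetilde W$. Given $W=w$, her $q$ queries are fixed and the law of $\vp$ is tame. By \eqref{tail}, each query differs from its conditional mean by $\eps/2$ or more with probability at most $2e^{-b\eps^2/2}\le\delta/(4q)$. Returning to $\widetilde W$ adds at most $\delta/4$ to the total. Therefore
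\begin{equation}\label{onnet}
\Pr\big[\text{some chosen query has }|f(\vh)-f(\vp)|\ge3\eps/4\big]\le\delta/2.
\end{equation}

For an arbitrary prior, use the curator designed for the law of the rounded population. On samples that are impossible under that law, he may publish any member of $\Net$. We can couple $n$ samples from $\vp$ with $n$ samples from its rounding so that they coincide except with probability $n\eta\le\delta/4$. Passing from the rounded population to $\vp$ thus adds at most $\delta/4$ to the failure probability in \eqref{onnet}, and at most $\eps/4$ to each error.

For the last claim, note that an analyst who knows $\vh$ can compute all the answers herself. The queries she would ask in the game are then a function of $\vh$ and her coins.
\end{proof}

Elder \cite{elder} also suggested studying what happens when the symmetry between the players is only approximate. The guarantee degrades gradually.

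\begin{cor}\label{side}
Suppose that the analyst receives $B$ extra bits, which may depend arbitrarily on the population, the sample and $\vh$. Suppose also that the population is really drawn from a prior whose density with respect to $\Pri$ is at most $K$. Then the curator of Theorem \ref{main}, designed for $\Pri$ with parameters $2^Bq$, $\eps$ and $\delta/K$, is $\eps$-accurate on her $q$ queries with probability at least $1-\delta$.
\end{cor}
\begin{proof}
An analyst without the extra bits can list the queries that would be asked for each of their $2^B$ values. Under $\Pri$, some query on this list is answered inaccurately with probability at most $\delta/K$. Changing the prior multiplies this probability by at most $K$.
\end{proof}

The prior can also be exchanged for knowledge of the analyst's strategy. This minimax equivalence is standard; it is noted, for example, by Feldman et al.\ \cite{fkrtt}.

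\begin{cor}\label{nopri}
Fix any randomized algorithm that asks $q$ adaptive queries on $\X$ and has no other access to the population. There is a curator, depending on the algorithm but not on its coins, who takes $O(n_s\log^5(dn_s/\delta))$ samples and has the following property. For \emph{every} distribution $\vp$ on $\X$, all his answers to the algorithm are $\eps$-accurate with probability at least $1-\delta$.
\end{cor}
\begin{proof}
Keep $n$ and $\Net$ from the proof of Theorem \ref{main}; neither depends on a prior. Consider the finite zero-sum game in which one player picks $\vp\in\Net$ and the other picks a map from $\X^n$ to $\Net$. The map turns a sample from $\vp$ into $\vh$, and the algorithm is run with answers $f(\vh)$. The loss is the probability in \eqref{onnet}. Against each mixed strategy of the first player, \eqref{onnet} gives a response with loss at most $\delta/2$. By von Neumann's minimax theorem, one random map has loss at most $\delta/2$ for every $\vp\in\Net$. The coupling in the proof of Theorem \ref{main} extends the guarantee to all $\vp$.
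\end{proof}

So any statistical problem that can be solved with $q$ statistical queries of tolerance $\eps$ has sample complexity $O(n_s\log^5(dn_s/\delta))$, however many rounds of adaptivity the solution uses.

\section{Discussion}\label{disc}

\subsection{Why the Earlier Attacks Do Not Apply}

Elder's attack uses slightly correlated queries to recover the posterior mean from obfuscated answers, and then asks a query on which the posterior is spread out. Against our curator the first step gains nothing, since everything his answers depend on is already public. The second step is impossible, because a tame posterior is concentrated along every query.

Elder observed that his own hard model becomes easy for a curator who separates its independent components and ignores the data from the dangerous one. He doubted that this could be made into a general method. The efficient message can be viewed as such a method. It decides what to ignore by comparing cost with gain, which needs no product structure.

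The fingerprinting attacks \cite{hu,su} need an analyst who knows a great deal about the population. By Corollary \ref{side}, at constant accuracy and in polynomial dimension, she cannot succeed with polynomially many queries unless she has $\Omega(n/\log^5n)$ bits of knowledge beyond the prior.

\subsection{Other Queries and Other Measures of Dimension}

Tameness covers more than statistical queries. For instance, let $\phi$ be any function of a block that changes by at most $1/b$ when one sample changes. Such a function is $\frac1{4b}$-concentrated \cite{mcdiarmid}. For a finitely supported prior, the same summary therefore answers these low-sensitivity queries with the same guarantee, using the answers $\E[\phi(\vp)\mid W=w]$.

The dimension was used only to bound the information that messages and data carry about $X$. That information is at most $I(\vp;X)\le b\,I(\vp;x)$, where $x$ is a single sample. So in Theorem \ref{summary} one can replace $d$ by $\max\{1,I(\vp;x)\}$.

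\subsection{Limitations}

Our curator solves an optimization problem over all posteriors on $\Theta$, and is not computationally efficient. Under the assumptions of \cite{nst}, no curator with these guarantees can be efficient in general.

We also do not determine the exact overhead over the static rate. In the exponent $5$, one factor of $R$ counts the halvings of the cost. The other four come from the $m^2$ blocks spent on each halving, since $m$ pays one factor of $R$ for Theorem \ref{reusethm} and one for Lemma \ref{tilt}. Example \ref{missed} shows that Theorem \ref{reusethm} must depend on the dimension, but we have no reason to think that $5$ is the best exponent.

\section{Conclusions}

Elder introduced the Bayesian game to find out how much of the difficulty of adaptive data analysis remains when the analyst has no private knowledge of the population. Theorem \ref{main} shows that, as far as sample size is concerned, at most a polylogarithmic factor remains. In polynomial dimension, an analyst who knows the population can defeat every curator after about $n^2$ queries. If she knows only the prior, the curator can answer $\exp(\Omega(n/\log^5n))$.

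The curator achieves this by conditioning on a summary of his data and then reporting honest posterior means. It would be valuable to find natural families of priors for which such a summary can be computed quickly.

\end{document}
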